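# A π/4 Law for the Voltage Margin of Droop Frequency Control with Identical Power Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much voltage motion the frequency dynamics of droop-controlled distributed energy resources (DERs) can tolerate. Lines are lossless, flows are linear in the angles and bilinear in the voltages, and every voltage varies arbitrarily within a relative band $\pm\varepsilon$. For identical active-power filters and $\varepsilon\le 5\%$, the answer on every connected network is governed by the quality factor $\chi$ of its fastest swing mode. The dynamics are input-to-state stable if $\varepsilon\chi\le\frac{\pi}{4}(1+2\varepsilon)^{-1}$, and a common square wave destabilizes them if $\varepsilon\chi\ge\frac{\pi}{4}(1+2\varepsilon^2)$. In the second case, a recently proposed optimization-based secondary controller has tunings that keep the voltages bounded and make the frequencies diverge. Finally, suppose the relative voltage ramp rate is also limited to $\rho$, and the filter time constants are arbitrary but at most $\tau$. Then one stability estimate covers all networks with a given lower bound on algebraic connectivity if and only if $\rho\tau<1$.

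## I. Introduction

Grid-forming (GFM) DERs set their frequency from filtered active power and their voltage from filtered reactive power and a secondary command. Grid-following (GFL) DERs supply dispatched power. The voltage layer may involve sampling, constraints and optimization, so it is attractive to certify the two loops separately. Khatana, Chakraborty and Salapaka [1] take this route. They first bound the voltages and then state that the frequency dynamics are input-to-state stable (ISS) with respect to them. However, the voltages also multiply the line susceptances. The frequency argument in [1, Theorems 4 and 5] solves a Lyapunov equation for a matrix that depends on the voltages, so it covers constant voltages only.

This paper asks when a bound on the voltages really does imply frequency stability. The energy functions of [2], [3] are built for specified voltage dynamics, and certificates such as [4] concern a fixed operating point. Periodic coupling is known to cause parametric resonance in networks [5], [6], which gives upper bounds on the admissible band. For a single oscillator, the worst case over all time variations is known exactly [7]. A network has many independent voltages, which can pump several modes and exchange energy among them. The best general guarantee known to us comes from the circle criterion [8]. It requires $\varepsilon\chi<1/2$, and no common quadratic Lyapunov function can improve on it.

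Our results, for the power-flow model of [1], are as follows. i) With identical filters, the largest admissible band of every connected network is $\frac{\pi}{4\chi}(1+O(1/\chi))$, with an explicit error that is independent of size and topology. To this accuracy, arbitrary independent voltages are no more dangerous than one common square wave. ii) Beyond the margin, the controller of [1] can itself generate the destabilizing signal. iii) With unequal filters and a ramp limit, $\rho\tau<1$ is the exact condition for an estimate that is uniform over networks with a given connectivity bound. The main new tool is a nonquadratic Lyapunov function for i). It uses the corrector idea of averaging theory [10], arranged so that no spectral gap or nonresonance condition is needed.

## II. Control Setup

Consider $n\ge2$ GFM-DERs on a connected graph with line susceptances $B_{ik}=B_{ki}<0$. Following [1],

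$$
\begin{aligned}
&\dot\delta_i=\omega_i,\qquad \tau_{P_i}\dot\omega_i=-(\omega_i-\overline\omega)-r_{\omega_i}P_i,\\
&P_i=G_{ii}V_i^2+\sum_{k\sim i}|B_{ik}|V_iV_k(\delta_i-\delta_k)-P_i^{\rm gfl},
\end{aligned}\tag{1}
$$

where $\tau_{P_i},r_{\omega_i}>0$. The GFL output $P_i^{\rm gfl}$ is any bounded measurable signal and need not track its reference exactly.

Put $\theta_i:=\delta_i-\overline\omega t$, $M:=\operatorname{diag}(\tau_{P_i}/r_{\omega_i})$, $D:=\operatorname{diag}(1/r_{\omega_i})$ and $d_i:=P_i^{\rm gfl}-G_{ii}V_i^2$. Let $L(V)$ be the Laplacian with weights $|B_{ik}|V_iV_k$. Then (1) reads

$$M\ddot\theta+D\dot\theta+L(V(t))\theta=d(t).\tag{2}$$

Let $\overline V$ be the nominal voltage, $\overline L:=L(\overline V\mathbf 1)$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}\overline L$. When $\tau_{P_i}=\tau$ for all $i$, the quality factor of the fastest mode is

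$$\chi:=\sqrt{\tau\lambda_n}.$$

For $0<\varepsilon<1$, let $\mathcal V_\varepsilon$ be the set of measurable signals with $|V_i(t)-\overline V|\le\varepsilon\overline V$ for all $i,t$. Let $\mathcal V_{\varepsilon,\rho}$ consist of its locally Lipschitz members with $|\dot V_i|\le\rho V_i$ almost everywhere. The state is measured by

$$E:=\big(\dot\theta^\top M\dot\theta+\theta^\top\overline L\theta\big)^{1/2},$$

which ignores only a common shift of the angles. We call (2) *ISS over a class of voltages* if there are $\kappa,\alpha,\gamma>0$ such that

$$E(t)\le\kappa e^{-\alpha t}E(0)+\gamma\sup_{0\le s\le t}\|M^{-1/2}d(s)\|\tag{3}$$

for all $V$ in the class, all bounded $d$, all solutions and all $t\ge0$. Both classes are invariant under time shifts. By variation of constants, it therefore suffices to prove (3) for $d=0$ and take $\gamma=\kappa/\alpha$. Since (3) holds for every signal in the class, it holds under any voltage feedback whose output stays in the class.

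The secondary voltage controller of [1] is needed only in Theorem 2. It sets

$$V_i=\overline V+\frac{u_i-(1+\beta_{Q_i})r_{V_i}\overline Q_i}{1+\beta_{V_i}},\qquad \tau_{Q_i}\dot{\overline Q}_i=Q_i-\overline Q_i,\tag{4}$$

where $r_{V_i},\tau_{Q_i}>0$ and $Q_i=-B_{ii}V_i^2+\sum_{k\sim i}B_{ik}V_iV_k$. From the measurements at time $t_s$, the DERs agree on the scalar $x_s$ that solves

$$
\begin{aligned}
\min_x\ &\sum_i\big(x-(1+\beta_{Q_i})(\overline V-V_i)+\beta_{V_i}r_{V_i}\overline Q_i\big)^2\\
\text{subject to }&\big|x-(1+\beta_{Q_i})r_{V_i}\overline Q_i+\beta_{V_i}(\overline V-V_i)\big|\le V_\Delta\quad\forall i.
\end{aligned}\tag{5}
$$

Each $u_i$ is held for a time $\Delta_s$ and then moves linearly to $x_s$ over a time $\Delta$. Here $t_0=0$ and $t_{s+1}=t_s+\Delta_s+\Delta$.

## III. Stability Analysis

### A. Analysis of the Frequency Loop under a Voltage Band

**Theorem 1.** *Let $\tau_{P_i}=\tau$ for all $i$, and let $0<\varepsilon\le1/20$.*

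*i) If $\varepsilon\chi\le\frac{\pi}{4(1+2\varepsilon)}$, then (2) is ISS over $\mathcal V_\varepsilon$, with constants depending only on $\varepsilon,\tau,\lambda_2$.*

*ii) If $\varepsilon\chi\ge\frac\pi4(1+2\varepsilon^2)$, there is $T>0$ such that, under*

$$V_i(t)=\overline V\big(1+(-1)^{\lfloor t/T\rfloor}\varepsilon\big),\qquad i=1,\dots,n,\tag{6}$$

*system (2) has a Floquet multiplier of modulus greater than one. In particular, it is not ISS over $\mathcal V_\varepsilon$.*

*Consequently, if $\chi\ge16$, the supremum $\varepsilon^\star$ of the bands over which (2) is ISS satisfies*

$$\frac{\pi}{4\chi}\Big(1-\frac{\pi}{2\chi}\Big)\le\varepsilon^\star\le\frac{\pi}{4\chi}\Big(1+\frac{2}{\chi^2}\Big).\tag{7}$$

The idea behind i) is the following. A line with angle difference $z$ and rate $v$ receives power proportional to at most $|zv|$. Quadratic arguments bound this by $\frac12(z^2+v^2)$, whereas its mean over a unit-frequency oscillation is $\frac1\pi(z^2+v^2)$. We add a corrector on each line that replaces $|zv|$ by this mean. The slower modes produce an error, whose leading part is cancelled by a telescoping series.

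*Proof.* Steps 1–6 prove i), and Step 7 proves the rest. Throughout, $d=0$.

**Step 1: Normalization.** Set

$$\eta:=\frac{2\varepsilon}{1+\varepsilon^2}\le0.1,\qquad g:=\frac{2\eta}{\pi}\le0.064,\qquad\sigma:=\frac{g(1+\eta)}2.$$

Then $\sigma\le0.36\eta\le0.036$ and $\sigma^2\le0.013\eta$. For each line $\ell=(i,k)$, let $(C\theta)_\ell:=\overline V|B_{ik}|^{1/2}(\theta_i-\theta_k)$. Since $V_iV_k/\overline V^2\in[(1-\varepsilon)^2,(1+\varepsilon)^2]$,

$$L(V)=(1+\varepsilon^2)\,C^\top(I+\eta\Sigma)C,$$

where $\Sigma(t)$ is diagonal with entries in $[-1,1]$. Put $x:=M^{1/2}\theta$ and $A:=2\sigma\tau\sqrt{1+\varepsilon^2}\,CM^{-1/2}$. Through Step 6, measure time in units of $2\sigma\tau$. Then

$$\ddot x+2\sigma\dot x+A^\top(I+\eta\Sigma)Ax=0,\tag{8}$$

and the hypothesis gives

$$\|A\|=2\sigma\sqrt{1+\varepsilon^2}\,\chi\le\tfrac4\pi\varepsilon(1+2\varepsilon)\chi\le1.$$

The component of $x$ in $\ker A$ decouples, and its velocity decays like $e^{-2\sigma t}$. We may thus assume $x\perp\ker A$, so that

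$$\|Ax\|\ge2\sigma\sqrt{\tau\lambda_2}\,\|x\|.\tag{9}$$

**Step 2: Line variables.** Define

$$z:=Ax,\qquad v:=\dot z+\sigma z,\qquad\Theta:=I-AA^\top,\qquad\widetilde\Theta:=I-A^\top A.$$

Both matrices have spectrum in $[0,1]$, and $\Theta A=A\widetilde\Theta$. By (8),

$$\dot z=v-\sigma z,\qquad\dot v=-z-\sigma v+p,\tag{10}$$

where $p:=\Theta z+F$ and $F:=\sigma^2z-\eta(I-\Theta)\Sigma z$. We use the nonnegative quantities given by

$$Z:=\|z\|,\quad N^2:=\|z\|^2+\|\dot z\|^2,\quad X^2:=\langle\dot x,\widetilde\Theta\dot x\rangle,\quad Y^2:=\langle z,\Theta z\rangle.$$

They satisfy $Y\le Z\le N$ and $X^2+N^2=\|\dot x\|^2+\|z\|^2$. Because $\mu(1-\mu)\le1/4$ on $[0,1]$, for every $j\ge1$,

$$
\begin{aligned}
\|\Theta^jz\|&\le Y,&\qquad\|\Theta^jv\|&\le\tfrac12X+\sigma Y,\\
\|F\|&\le1.013\,\eta Z,&\|\Theta^jF\|&\le0.263\,\eta Z.
\end{aligned}\tag{11}
$$

Write $(z_\ell,v_\ell)=R_\ell(\sin\psi_\ell,\cos\psi_\ell)$ with $R_\ell\ge0$. Then $\|R\|^2\le(1+\sigma+\sigma^2)N^2$, so $\|R\|\le1.02N$.

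**Step 3: The corrector.** Take the periodic functions $f,s_j,a_j,b_j$ of Lemma 1. Let $S_j$ and $S_j'$ be the vectors with entries $R_\ell s_j(\psi_\ell)$ and $R_\ell s_j'(\psi_\ell)$. Let $\mathbf a_j:=\operatorname{diag}(a_j(\psi_\ell))$ and $\mathbf b_j:=\operatorname{diag}(b_j(\psi_\ell))$. Define

$$U:=\sum_\ell R_\ell^2f(\psi_\ell)+\sum_{j\ge1}U_j,\qquad U_j:=\langle\Theta^jv,S_j\rangle-\langle\Theta^jz,S_j'\rangle.$$

The summable bounds of Lemma 1 allow termwise differentiation. All derivatives below hold almost everywhere. Lemma 2 and (10) give

$$\Big(\frac d{dt}+2\sigma\Big)\sum_\ell R_\ell^2f(\psi_\ell)=\frac12\|R\|^2-\frac\pi2\sum_\ell|z_\ell v_\ell|+\langle S_0,\Theta z+F\rangle.$$

In the derivative of $U_j$, the two terms $\langle\Theta^jv,S_j'\rangle$ cancel. Using $s_j''+s_j=s_{j-1}$,

$$
\begin{aligned}
\dot U_j+2\sigma U_j={}&\langle\Theta^{j+1}z,S_j\rangle-\langle\Theta^jz,S_{j-1}\rangle\\
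&+\langle\Theta^jF,S_j\rangle+\langle\mathbf a_j\Theta^jv+\mathbf b_j\Theta^jz,p\rangle.
\end{aligned}
$$

Summed over $j$, the first line telescopes to $-\langle\Theta z,S_0\rangle$. Hence

$$\dot U=-2\sigma U+\frac12\|R\|^2-\frac\pi2\sum_\ell|z_\ell v_\ell|+\mathcal R,\tag{12}$$

where

$$\mathcal R:=\langle S_0,F\rangle+\sum_{j\ge1}\Big(\langle\Theta^jF,S_j\rangle+\langle\mathbf a_j\Theta^jv+\mathbf b_j\Theta^jz,\ \Theta z+F\rangle\Big).$$

**Step 4: Bounds on the corrector and the remainder.** By Lemma 1 and (11),

$$
\begin{aligned}
|U|&\le\tfrac1{12}\|R\|^2+\|R\|\big(\tfrac1{24}(\tfrac12X+\sigma Y)+\tfrac17Y\big)\\
&\le0.087N^2+N(0.022X+0.148Y).
\end{aligned}\tag{13}
$$

Lemma 1 also gives $\|S_0\|\le Z/2$. For the term $\langle\mathbf b_1\Theta z,\Theta z\rangle$, only an upper bound on $b_1$ is needed, so (22) applies. Thus

$$
\begin{aligned}
\mathcal R\le{}&\tfrac12Z\|F\|+\tfrac{0.263}{24}\eta Z\|R\|+\tfrac17(\tfrac12X+\sigma Y)(Y+\|F\|)\\
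&+0.19Y^2+0.62Y\|F\|\\
\le{}&0.072XY+0.196Y^2+\eta\big[0.507Z^2+0.012N^2+Z(0.073X+0.634Y)\big].
\end{aligned}\tag{14}
$$

From (13),

$$2\sigma|U|\le\eta\big[0.063N^2+N(0.016X+0.107Y)\big].\tag{15}$$

**Step 5: The Lyapunov function and its derivative.** Let $W_0:=\frac12(X^2+N^2)$. For a symmetric matrix $K$, let $J_K:=\langle x,K\dot x\rangle+\sigma\langle x,Kx\rangle$. By (8),

$$\dot W_0=-2\sigma\|\dot x\|^2-\eta\langle\Sigma z,\dot z\rangle,\qquad\dot J_K=\langle\dot x,K\dot x\rangle-\langle AKx,(I+\eta\Sigma)z\rangle.$$

Since $\eta=\pi g/2$, it follows that

$$
\begin{aligned}
\dot W_0+\sigma\dot J_I&\le-\sigma(X^2+N^2)+\frac{\pi g}2\sum_\ell|z_\ell v_\ell|,\\
\dot J_I&\le X^2+N^2-1.9Z^2,\\
\dot J_{\widetilde\Theta}&\le X^2-Y^2+\eta YZ.
\end{aligned}\tag{16}
$$

Define

$$W:=W_0+\sigma J_I+g\Big(0.38\,\eta J_I+0.45\,J_{\widetilde\Theta}-\frac\sigma2Z^2+U\Big).$$

The sums of $|z_\ell v_\ell|$ in (12) and (16) cancel in $\dot W$. Moreover,

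$$\tfrac12\|R\|^2-\tfrac d{dt}\big(\tfrac\sigma2Z^2\big)=\tfrac12N^2+\tfrac12\sigma^2Z^2\le\tfrac12N^2+0.007\eta Z^2.$$

Combining (12) and (14)–(16) with $\sigma/g=(1+\eta)/2$ gives

$$
\begin{aligned}
\dot W/g\le{}&-0.05X^2-0.254Y^2-0.045\,\eta N^2-0.208\,\eta Z^2+0.072XY\\
&+\eta Z(0.073X+1.084Y)+\eta N(0.016X+0.107Y).
\end{aligned}
$$

Young's inequality bounds the cross terms:

$$
\begin{aligned}
0.072XY&\le0.03X^2+0.044Y^2,\\
\eta Z(0.073X+1.084Y)&\le0.01X^2+0.18Y^2+1.77\,\eta^2Z^2,\\
\eta N(0.016X+0.107Y)&\le0.005X^2+0.03Y^2+0.11\,\eta^2N^2.
\end{aligned}
$$

Since $\eta\le0.1$, we obtain

$$\dot W\le-g(0.005X^2+0.034\,\eta N^2)\le-0.03\,g\eta\,(X^2+N^2).\tag{17}$$

**Step 6: Exponential decay.** Let $K:=(\sigma+0.38g\eta)I+0.45g\widetilde\Theta\succeq0$. Completing the square,

$$
\begin{aligned}
-J_K\le\frac{\langle\dot x,K\dot x\rangle}{4\sigma}&=\Big(\frac14+\frac{0.19\eta}{1+\eta}\Big)\|\dot x\|^2+\frac{0.225}{1+\eta}X^2\\
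&\le0.475X^2+0.27N^2.
\end{aligned}
$$

By (13), $g(|U|+\sigma Z^2/2)\le0.001X^2+0.017N^2$. Therefore $W\ge0.02(X^2+N^2)$. By (9) and (13), also $W\le c\,(X^2+N^2)$, where $c$ depends only on $\varepsilon,\tau,\lambda_2$. Now (17) shows that $W$ decays exponentially. The quantity $X^2+N^2$ lies between $(2\sigma\tau)^2E^2$ and $(1+\varepsilon^2)(2\sigma\tau)^2E^2$, so i) follows.

**Step 7: The destabilizing signal.** This is the classical Meissner calculation [11], carried out in the original time. Under (6), the amplitude $q$ of an eigenvector for $\lambda_n$ obeys

$$\tau\ddot q+\dot q+\lambda_n(1\pm\varepsilon)^2q=0.$$

Thus $e^{t/2\tau}q$ is an undamped oscillator whose frequency alternates between $\Omega_\pm:=\tau^{-1}\sqrt{\chi^2(1\pm\varepsilon)^2-1/4}$. The hypothesis gives $\chi>15$, so $\zeta:=\tau(\Omega_++\Omega_-)/(2\chi)$ lies in $[0.999,1]$. Set

$$T:=\frac{\pi}{\Omega_++\Omega_-},\qquad\hat\varepsilon:=\frac{\Omega_+-\Omega_-}{\Omega_++\Omega_-}=\frac\varepsilon{\zeta^2}.$$

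Then $\Omega_\pm T=\frac\pi2(1\pm\hat\varepsilon)$. The undamped transition matrix over $[0,2T]$ has determinant one and trace

$$
\begin{aligned}
&2\cos\Omega_+T\cos\Omega_-T-\Big(\frac{\Omega_+}{\Omega_-}+\frac{\Omega_-}{\Omega_+}\Big)\sin\Omega_+T\sin\Omega_-T\\
&\qquad=-2-\frac{4\hat\varepsilon^2\cos^2(\pi\hat\varepsilon/2)}{1-\hat\varepsilon^2}.
\end{aligned}
$$

It therefore has an eigenvalue $-e^{2h}$ with $\sinh h\ge\hat\varepsilon\cos(\pi\hat\varepsilon/2)$. Using $\operatorname{arsinh}y\ge y-y^3/6$ for $y\ge0$,

$$h\ge\hat\varepsilon(1-1.5\varepsilon^2)>\frac{\hat\varepsilon}{1+2\varepsilon^2}\ge\frac{\pi}{4\chi\zeta}=\frac T{2\tau}.$$

The damped multiplier $-e^{2h-T/\tau}$ thus has modulus greater than one, which proves ii).

Finally, for $\chi\ge16$ both bounds in (7) are below $1/20$. The lower bound satisfies the hypothesis of i), and the upper bound satisfies that of ii). Since $\mathcal V_\varepsilon$ increases with $\varepsilon$, (7) follows. ∎

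For comparison, the circle criterion requires $|(1+\varepsilon^2)\lambda_k-\tau\nu^2+\mathrm j\nu|>2\varepsilon\lambda_k$ for all real $\nu$ and all $k\ge2$. The difference of the squares of the two sides is

$$\big(\tau\nu^2-(1-\varepsilon^2)\lambda_k\big)^2+(1-4\varepsilon^2\tau\lambda_k)\nu^2,$$

so the criterion is exactly $\varepsilon\chi<1/2$. Already for the fastest mode under a common voltage, this condition is necessary for a common strict quadratic Lyapunov function [9].

For a $\pm5\%$ band, the circle criterion covers $\chi<10$. Theorem 1 gives stability for $\chi\le14.2$ and instability for $\chi\ge15.8$. As an example, two 60 Hz DERs with 5% droop, joined by a reactance of 0.1 per unit, have $\lambda_n\approx377\ \mathrm s^{-1}$. They tolerate this band if $\tau\le0.54$ s and do not if $\tau\ge0.67$ s. On any network, Gershgorin's theorem gives $\chi^2\le2\tau\overline V^2\max_i r_{\omega_i}\sum_{k\sim i}|B_{ik}|$, which turns i) into a local test.

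Steps 1–6 use only the range of the line weights. Under the hypothesis of i), estimate (3) therefore also holds with sinusoidal power flows for $V\in\mathcal V_{\varepsilon'}$, $\varepsilon'<\varepsilon$, as long as every line angle $\vartheta$ satisfies $\sin\vartheta/\vartheta\ge(1-\varepsilon)^2/(1-\varepsilon')^2$.

### B. Analysis of the Loop Closed by the Secondary Controller

Problem (5) sends the same piecewise linear command to every DER, so it can produce a signal close to (6). The next result shows that the frequency estimates of [1] do not extend to time-varying voltages, even when the voltages come from that controller.

**Theorem 2.** *Let the network, $\varepsilon$ and $T$ be as in Theorem 1 ii), and let $\varepsilon<\varepsilon'<1$. In (4)–(5), take*

$$\beta_{V_i}=0,\quad\beta_{Q_i}=1,\quad V_\Delta=\varepsilon\overline V,\quad\Delta_s=T-\Delta,\quad u_i(0)=V_\Delta,\quad\overline Q_i(0)=0.$$

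*If $\Delta$ and $\max_ir_{V_i}$ are sufficiently small, then (5) is always feasible and $V\in\mathcal V_{\varepsilon'}$. Nevertheless, for every prescribed bounded $P^{\rm gfl}$, the frequency $\omega$ is unbounded for all $(\delta(0),\omega(0))$ outside a proper affine subspace.*

*Proof.* **Step 1: The optimizer alternates between its constraints.** All $u_i$ equal one signal $u$. With $w_i:=2r_{V_i}\overline Q_i$, we have $V_i=\overline V+u-w_i$. Let $C_Q$ bound every $|Q_i|$ on $[0,2\overline V]^n$. Take the droop gains small enough that $\overline w:=2C_Q\max_ir_{V_i}\le V_\Delta/5$. Until $V$ first leaves $(0,2\overline V)^n$, we have $|w_i|\le\overline w$.

Problem (5) projects $-2(u-\frac1n\sum_iw_i)$ onto the nonempty interval

$$\big[\max_iw_i-V_\Delta,\ \min_iw_i+V_\Delta\big].$$

Suppose $|u(t_s)-(-1)^sV_\Delta|\le\overline w$, as is true for $s=0$. The point being projected is then within $4\overline w$ of $(-1)^{s+1}2V_\Delta$. Since $2V_\Delta-4\overline w\ge V_\Delta+\overline w$, its projection is the corresponding endpoint. Hence $|u(t_{s+1})-(-1)^{s+1}V_\Delta|\le\overline w$.

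By induction, $|V_i-\overline V|\le V_\Delta+2\overline w$, so $V$ never leaves $(0,2\overline V)^n$. For small $\overline w$, it belongs to $\mathcal V_{\varepsilon'}$. Outside the interpolation intervals, each $V_i$ is within $2\overline w$ of (6).

**Step 2: The frequency diverges.** By Step 1 and Grönwall's inequality, every transition matrix of (2) over $[2kT,2(k+1)T]$ is within $O(\overline w+\Delta)$ of the one for (6), uniformly in $k$. Theorem 1 ii) and Lemma 3 give a homogeneous solution that grows exponentially along the times $2kT$. Its velocity is unbounded, since otherwise it would grow at most linearly.

The signals $V$ and $d$ do not depend on $(\delta,\omega)$. The initial states with bounded $\omega$ therefore form an affine subspace or the empty set. The growing solution shows that this set is not the whole space. ∎

### C. Analysis of the Frequency Loop under a Voltage Ramp Limit

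By (7), no fixed band is safe on all networks. The interpolation time $\Delta$ and the filters in (4) also limit the speed of the voltages, and a speed limit can be safe regardless of line stiffness.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\rho,\tau,\underline\lambda>0$. Let $\mathcal F$ be the family of all connected networks with $\max_i\tau_{P_i}\le\tau$ and $\lambda_2\ge\underline\lambda$. Estimate (3) holds over $\mathcal V_{\varepsilon,\rho}$ with the same constants for all members of $\mathcal F$ if and only if $\rho\tau<1$.*

*If $\rho\tau\ge1$, then for every $t_*>0$ there are a ring in $\mathcal F$, a smooth $V\in\mathcal V_{\varepsilon,\rho}$ and a solution with $d=0$ such that*

$$E(t_*)\ge\tfrac13e^{(\rho-1/\tau)t_*/2}E(0)>0.\tag{18}$$

Sufficiency is a Lyapunov version of the classical criteria for rate-limited gains [12]. Necessity uses a voltage ripple that travels at the speed of the angle waves. This amplification mechanism is known for modulated electromagnetic media [13], [14], and we transfer it to finite rings by geometric optics [15].

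*Proof.* **Step 1: Sufficiency.** Let $d=0$ and $\rho<\nu<1/\tau$. The quantity $\mathbf 1^\top(M\dot\theta+D\theta)$ is conserved, and a common shift of the angles makes it zero. Split $\theta$ into its $D$-weighted mean and a remainder. Using $M\preceq\tau D$ and the Cauchy–Schwarz inequality,

$$\theta^\top D\theta\le\frac{\theta^\top\overline L\theta}{\underline\lambda}+\frac{(\mathbf 1^\top M\dot\theta)^2}{\mathbf 1^\top D\mathbf 1}\le\frac{\theta^\top\overline L\theta}{\underline\lambda}+\tau\,\dot\theta^\top M\dot\theta.$$

Define

$$W:=\tfrac12\dot\theta^\top M\dot\theta+\tfrac12\theta^\top L(V)\theta+\nu\big(\theta^\top M\dot\theta+\tfrac12\theta^\top D\theta\big).$$

We have $|\theta^\top M\dot\theta|\le\frac12\theta^\top D\theta+\frac\tau2\dot\theta^\top M\dot\theta$ and $\nu\tau<1$. Hence $W$ is bounded above and below by positive multiples of $E^2$, uniformly over $\mathcal F$. The ramp limit gives $\frac d{dt}L(V)\preceq2\rho L(V)$, and so

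$$\dot W\le-(1/\tau-\nu)\,\dot\theta^\top M\dot\theta-(\nu-\rho)\,\theta^\top L(V)\theta.$$

This yields uniform exponential decay.

**Step 2: The ring and the ripple.** Choose $c_0>0$ with $16\tau c_0^2\ge\underline\lambda$. On a ring with $n\ge3$ buses, take $\tau_{P_i}=\tau$, $r_{\omega_i}=n$ and $|B_{i,i+1}|\overline V^2=n\tau c_0^2$. This describes a fixed feeder whose total rating is divided among $n$ DERs. It belongs to $\mathcal F$, because $\lambda_2=4\tau c_0^2n^2\sin^2(\pi/n)\ge16\tau c_0^2$.

For a sufficiently short interval $\mathcal I=[-\xi_0,\xi_0]$, there is a smooth 1-periodic function $\varphi$ with

$$|\varphi|\le\log(1+\varepsilon),\qquad|\varphi'|\le\rho/c_0,\qquad\varphi(\xi)=-\rho\xi/c_0\ \text{ on }\mathcal I.$$

Put $c(t,y):=c_0e^{\varphi(y-c_0t)}$, $c_i(t):=c(t,i/n)$ and $V_i:=\overline Vc_i/c_0$. Then $V\in\mathcal V_{\varepsilon,\rho}$, and (2) with $d=0$ becomes

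$$\ddot\theta_i+\dot\theta_i/\tau=n^2c_i\big[c_{i+1}(\theta_{i+1}-\theta_i)-c_{i-1}(\theta_i-\theta_{i-1})\big].\tag{19}$$

By Taylor's formula, this is a consistent discretization of $w_{tt}+w_t/\tau=(c^2w_y)_y$ on $\mathbb R/\mathbb Z$.

**Step 3: A trapped wave packet.** Along a ray $\dot y=c$, the coordinate $\xi=y-c_0t$ obeys $\dot\xi=c_0(e^{\varphi(\xi)}-1)$. Rays that start in $\mathcal I$ therefore keep $\xi\in\mathcal I$, where $c_t/c=\rho$.

Solve $\Phi_t+c\Phi_y=0$ with smooth periodic initial data satisfying $\Phi_y>0$ on $\mathcal I$. Put $\varpi:=c\Phi_y=-\Phi_t$. Differentiating in $t$ gives $\varpi_t+c\varpi_y=\rho\varpi$ on these rays, so $\varpi$ stays positive there. Along the same rays, solve

$$2\varpi(a_t+ca_y)+\big(\varpi_t+(c\varpi)_y+\varpi/\tau\big)a=0,$$

with smooth nonzero initial data supported in the interior of $\mathcal I$. Set $a=0$ elsewhere. The two transport equations imply

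$$(\varpi^2a^2)_t+(c\varpi^2a^2)_y=(\rho-1/\tau)\varpi^2a^2.$$

Hence $H(t):=\int_0^1\varpi^2a^2\,dy$ equals $e^{(\rho-1/\tau)t}H(0)$.

Now let $w:=\mu^{-1}a\sin(\mu\Phi)$ with $\mu$ large. The equations for $\Phi$ and $a$ remove the terms of order $\mu$ and of order one from the wave equation. Thus $w_{tt}+w_t/\tau-(c^2w_y)_y=O(1/\mu)$, uniformly for $t\le t_*$. Since $\Phi_y>0$ on the support of $a$, the Riemann–Lebesgue lemma gives

$$\lim_{\mu\to\infty}\int_0^1(w_t^2+c_0^2w_y^2)\,dy=\frac12\int_0^1\Big(1+\frac{c_0^2}{c^2}\Big)\varpi^2a^2\,dy\in\Big[\frac{H(t)}2,\frac{5H(t)}2\Big].\tag{20}$$

**Step 4: Return to the finite ring.** For fixed $\mu$, the samples $w(t,i/n)$ satisfy (19) up to a uniform residual $O(1/\mu)+o(1)$ as $n\to\infty$. Their value of $E^2/\tau$ converges to $\int_0^1(w_t^2+c_0^2w_y^2)\,dy$.

For any solution of (2), the energy $\mathcal E:=\dot\theta^\top M\dot\theta+\theta^\top L(V)\theta$ obeys

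$$\dot{\mathcal E}\le2\rho\,\mathcal E+2\|M^{-1/2}d\|\sqrt{\mathcal E}.$$

Apply this to the difference between the samples and the exact solution of (19) with the same initial data. Since $M=(\tau/n)I$, this difference has $E(t_*)=O(1/\mu)+o(1)$.

Take $\mu$ large and then $n$ large. By (20), the ratio $E(t_*)^2/E(0)^2$ for the exact solution is at least $\frac15e^{(\rho-1/\tau)t_*}$ minus an arbitrarily small error. This proves (18). If $\rho\tau\ge1$, a uniform estimate (3) would force $\kappa e^{-\alpha t_*}\ge1/3$ for every $t_*$, which is impossible. ∎

## IV. Conclusion

In the lossless, angle-linearized model, bounded voltages do not by themselves imply frequency stability, and the controller of [1] can exhibit the failure. With identical filters and $\chi\ge16$, the admissible band of every connected network is $\pi/(4\chi)$ up to a relative error of at most $\pi/(2\chi)$. With unequal filters and a ramp limit, $\rho\tau<1$ is the exact condition for an estimate that is uniform over networks with a given connectivity bound. Either guarantee lets the voltage layer be designed separately from the frequency layer.

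Three questions remain open. Theorem 1 leaves a relative gap of about $2\varepsilon$ at finite $\varepsilon$. It does not treat unequal filters. Theorem 3 does not identify the ramp rate at which an individual network first becomes unstable.

## Appendix

### A. Supporting Lemmas

For a periodic $C^1$ function $s$, write $\mathcal Ds:=s\cos\psi-s'\sin\psi$.

**Lemma 1.** *Let*

$$f(\psi):=\int_0^\psi\Big(\frac12-\frac\pi2|\sin u\cos u|\Big)du,\qquad s_0:=2f\cos\psi-f'\sin\psi.$$

*Then $f$ is $C^1$ and $\frac\pi2$-periodic, $|f|\le\frac1{12}$, and $|s_0|\le\frac12|\sin\psi|$. There are $2\pi$-periodic $C^2$ functions $s_j$, $j\ge1$, with $s_j''+s_j=s_{j-1}$. With $a_j:=\mathcal Ds_j$ and $b_j:=-\mathcal D(s_j')$, they satisfy*

$$\sum_{j\ge1}\|s_j\|_\infty\le\tfrac1{24},\quad\sum_{j\ge1}\|s_j'\|_\infty\le\tfrac17,\quad\sum_{j\ge1}\|a_j\|_\infty\le\tfrac17,\quad\sum_{j\ge1}\|b_j\|_\infty\le0.62,\tag{21}$$

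$$0<\max b_1,\qquad\max b_1+\sum_{j\ge2}\|b_j\|_\infty\le0.19.\tag{22}$$

*Proof.* On $[0,\frac\pi2]$, $f=\frac\psi2-\frac\pi4\sin^2\psi$. It vanishes at both ends, so $f$ is periodic. Its extrema occur where $\sin2\psi=2/\pi$ and have modulus

$$\tfrac14\arcsin\tfrac2\pi-\tfrac\pi8\big(1-\sqrt{1-4/\pi^2}\big)<\tfrac1{12}.$$

Substitution gives $s_0=\psi\cos\psi-\frac12\sin\psi$ on $[-\frac\pi2,\frac\pi2]$, and $s_0(\psi+\pi)=-s_0(\psi)$. The bound on $s_0$ follows from $0\le\psi\cos\psi\le\sin\psi$ on $[0,\frac\pi2]$.

Below, $m$ runs over the odd integers $m\ge3$. Direct integration shows that $s_0$ has no first harmonic, and that

$$s_0=\sum_mc_m\sin m\psi,\qquad c_m=\frac{2(-1)^{(m+1)/2}}{m^2-1}.$$

Define $s_j:=\sum_mc_m(1-m^2)^{-j}\sin m\psi$. For $j\ge1$ these functions are $C^2$ and satisfy the recursion. Partial fractions give

$$\sum_m\frac2{(m^2-1)^2}=\frac{\pi^2}{24}-\frac38<0.0363,\qquad\sum_m\frac{2m}{(m^2-1)^2}=\frac18,\qquad\sum_m\frac{2m^2}{(m^2-1)^2}<0.537.$$

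Also $\sum_{j\ge1}(m^2-1)^{-j}\le\frac87(m^2-1)^{-1}$, and both $|\mathcal D\sin m\psi|$ and $|\mathcal D\cos m\psi|$ are at most $m$. These facts prove (21). In the same way,

$$\sum_{j\ge2}\|b_j\|_\infty\le\sum_m\frac{2m^2}{(m^2-1)^2(m^2-2)}\le\frac97\cdot0.0363<0.0467.$$

On $[-\frac\pi2,\frac\pi2]$, $s_1$ is the odd solution of $s''+s=s_0$ that is orthogonal to $\sin\psi$. Thus, with $c_*:=\frac{\pi^2}{48}-\frac18>0$,

$$s_1=\tfrac14\psi^2\sin\psi+\tfrac12\psi\cos\psi-(c_*+\tfrac12)\sin\psi,\qquad s_1'=(\tfrac14\psi^2-c_*)\cos\psi.$$

On this interval,

$$b_1=s_1''\sin\psi-s_1'\cos\psi=c_*+\tfrac14(\psi\sin2\psi-\psi^2)\le c_*+\tfrac1{16}<0.1432.$$

Since $b_1$ is $\pi$-periodic and $b_1(0)=c_*$, (22) follows. ∎

**Lemma 2.** *Let $(z,v)=R(\sin\psi,\cos\psi)$ be an absolutely continuous solution of the scalar equations $\dot z=v-\sigma z$, $\dot v=-z-\sigma v+p$. For every $2\pi$-periodic $C^1$ function $s$, almost everywhere,*

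$$
\begin{aligned}
\Big(\frac d{dt}+\sigma\Big)\big(Rs(\psi)\big)&=Rs'(\psi)+p\,\mathcal Ds(\psi),\\
\Big(\frac d{dt}+2\sigma\Big)\big(R^2f(\psi)\big)&=R^2f'(\psi)+p\,Rs_0(\psi).
\end{aligned}
$$

*Proof.* Both functions are locally Lipschitz in $(z,v)$, hence absolutely continuous in time. Where $R>0$, use $\dot R=-\sigma R+p\cos\psi$ and $\dot\psi=1-p\sin\psi/R$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So at almost every time with $R=0$, both left sides vanish and $p=\dot v=0$. The identities then hold for any choice of $\psi$. ∎

The last lemma is the standard invariant-cone argument.

**Lemma 3.** *Let $\Psi$ have spectral radius greater than one. If all matrices $\Psi_k$ are sufficiently close to $\Psi$, then $\|\Psi_k\cdots\Psi_1\xi\|$ grows exponentially for some vector $\xi$.*

*Proof.* Choose $r>1$ below the spectral radius and different from the modulus of every eigenvalue. Split $\xi=\xi_++\xi_-$ according to the eigenvalues outside and inside the circle of radius $r$. In suitable norms and for some $r'>0$,

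$$\|\Psi\xi_+\|\ge(r+r')\|\xi_+\|,\qquad\|\Psi\xi_-\|\le(r-r')\|\xi_-\|.$$

Use the norm $\max(\|\xi_+\|,\|\xi_-\|)$, and suppose $\|\Psi_k-\Psi\|\le r'$. Then each $\Psi_k$ preserves the cone $\|\xi_-\|\le\|\xi_+\|$ and multiplies $\|\xi_+\|$ by at least $r$ on it. ∎
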